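# Min-Sum Set Cover in the MPC Model at the Cost of One Greedy Stage

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel greedy algorithms for Set Cover run a logarithmic number of stages in sequence. They produce an order on the chosen sets, and hence a cover time for every element. We ask how many stages are needed when this order is judged by the $\ell_p$ norm of the cover times. The case $p=1$ is Min-Sum Set Cover, and $p=\log n$ is Set Cover up to a factor of two.

For unweighted instances with $n$ elements and $m$ sets, let $N=n+m$. For $1\le p\le\log N$ we give randomized $O(p)$-approximation algorithms in the Massively Parallel Computation (MPC) model. They take $O(p\log\log N)$ rounds with $O(N)$ memory per machine, and $O(p\sqrt{\log N}\log\log N)$ rounds with $O(N^\delta)$ memory per machine and $O(N^{1+\delta})$ additional total memory. For fixed $p$ and $\varepsilon$ the ratio is $(p+1)^{1+1/p}+\varepsilon$, which is $4+\varepsilon$ for Min-Sum Set Cover.

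For $p\le\log^{1/3}N$ we also show that polylogarithmic approximation in near-linear space requires $\Omega(p\log\log N)$ streaming passes. Thus our linear-memory round bound is optimal, in this range, among algorithms that communicate through near-linear-size mergeable summaries.

**CCS Concepts:** Theory of computation → Massively parallel algorithms; Streaming models.

**Keywords:** Min-Sum Set Cover, Parallel Greedy Algorithms, MPC, Pass Complexity

## 1 Introduction

We study how quickly the MPC model can compute an ordering of sets with the guarantees of the greedy ordering. In this model the input is spread over machines that communicate in synchronous rounds. The memory of a machine bounds how much it may send and receive in a round.

Ji, Pai, Pemmaraju, and Sobel [15] gave $O(\log n)$-approximation algorithms for SetCover by transferring techniques developed for Maximal Independent Set (MIS). These techniques compute an MIS in $O(\log\log N)$ rounds with linear memory [9] and in $O(\sqrt{\log N}\log\log N)$ rounds with low memory [10]. The algorithms of [15] attain the same two bounds for each *stage* of the parallel greedy algorithm. However, there are logarithmically many stages, and each waits for the previous one.

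The size of a greedy cover is the time at which the *last* element is covered. The greedy order is also good for the *average* element: it approximates the sum of the cover times within a factor of 4, and any smaller constant is NP-hard to achieve [7]. This suggests a question. Is the long chain of stages needed for the average element too, or only for the last one?

We show that the average element does not need it. A $(4+\varepsilon)$-approximate ordering of the whole instance can be found within the round bounds that [15] obtains for one stage. More generally, the $\ell_p$ norm costs as much as $O(p)$ stages.

**Theorem (Informal Main Result).** *For an unweighted instance and $1\le p\le\log N$, an ordering that $O(p)$-approximates the $\ell_p$ norm of the cover times can be computed with high probability in*

- *$O(p\sqrt{\log N}\log\log N)$ rounds in the low-memory MPC model, with $O(N^{1+\delta})$ additional total memory, and*
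- *$O(p\log\log N)$ rounds in the linear-memory MPC model.*

*For fixed $p$ and $\varepsilon>0$, the ratio can be made $(p+1)^{1+1/p}+\varepsilon$. For $p\le\log^{1/3}N$, the second round bound is optimal among the summary algorithms defined in Section 7.*

At $p=\log n$ we recover the bounds of [15] as functions of $N$.

### 1.1 Cover Times in the MPC Model

An instance consists of a ground set $X$ of $n$ elements and a family of $m$ sets whose union is $X$. Let $s$ be the maximum set size and $t$ the maximum number of sets containing an element. The input size is $I=N+\sum_S|S|$.

An *ordering* is a sequence of input sets that covers $X$. Repetitions are allowed, since deleting them only helps. The *cover time* $\mathrm{ct}(x)$ is the position of the first set containing $x$. The *cost* of the ordering is $(\sum_x\mathrm{ct}(x)^p)^{1/p}$, and $\mathrm{OPT}$ denotes the minimum cost. Throughout, $q=p+1$.

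We use two memory regimes, with words of $O(\log N)$ bits.

**Low-Memory MPC:** each machine has $O(N^\delta)$ words, for a constant $0<\delta<1$.

**Linear-Memory MPC:** each machine has $O(N)$ words.

Sorting and prefix sums take $O(1)$ rounds in both regimes [13]. So do broadcasts and aggregations over all neighborhoods of the set–element incidence graph. "With high probability" (whp) means with probability $1-N^{-c}$ for any desired constant $c$. Our algorithms use polynomial local computation.

## 2 Technical Contributions

Like [15], we start from the base algorithm of Grunau, Mitrović, Rubinfeld, and Vakilian [14]. A stage of that algorithm has a threshold $\theta$. Sets with at least $\theta$ uncovered elements join the cover with a probability that doubles in every iteration. When no such set remains, the threshold is halved.

Call $U\subseteq X$ **$\theta$-light** if every input set contains at most $\theta$ elements of $U$. The purpose of a stage is to make the set of uncovered elements $\theta$-light.

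### 2.1 Skipping Stages

Our main observation is that a threshold can be reached economically without visiting most of the larger thresholds. Here is the intuition for $p=1$.

After $j$ sets, the optimal ordering leaves at most $\mathrm{OPT}/j$ elements uncovered. A $\theta$-light set therefore has at most $\min_j(j\theta+\mathrm{OPT}/j)=O(\sqrt{\theta\,\mathrm{OPT}})$ elements. It follows that greedy uses $O(\sqrt{\mathrm{OPT}/\tau})$ sets to reach threshold $\tau$. Now suppose it jumps directly from threshold $\tau A^{3/2}$ to $\tau A$. The jump uses at most
$$O\Big(\frac{\sqrt{\tau A^{3/2}\,\mathrm{OPT}}}{\tau A}\Big)=O\big(A^{-1/4}\sqrt{\mathrm{OPT}/\tau}\big)$$
sets. Hence $O(\log\log s)$ jumps reach $\tau$ within the same budget.

These jumps are suitable only for the target $\tau$. We therefore start a separate run for every target, execute all runs in parallel, and concatenate their outputs. To obtain the optimal constant, each run continues past its target with a window of very small steps. We keep only one run per window, so the initial jumps contribute little to the total cost.

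### 2.2 Simulating Long Jumps

Simulating each jump like an ordinary stage would lose a further factor of $\log\log N$. Moreover, a jump by a factor $\Lambda$ needs about $\Lambda\log N$ sampled elements per set, which enlarges the sparsified graph.

Both difficulties are resolved by slack in the calculation above. If the jumps are somewhat shorter, a jump by $\Lambda$ may waste a factor of $\Lambda$ in the number of sets. Its joining probability can then grow by $\Theta(\Lambda)$ per iteration. Long jumps become faster than short ones, and the round complexities form a geometric series.

### 2.3 Main Results

Section 4 gives the algorithm and its approximation guarantee (Theorem 4.7). Sections 5 and 6 implement it in the two memory regimes (Theorems 5.2 and 6.2). Section 7 proves the lower bound (Theorem 7.3).

For fixed $p$, we also determine the near-linear-space pass complexity, including its leading constant. It is $(1+o(1))\log_{1+1/p}\log N$ (Theorem 7.4). We do not prove a lower bound for unrestricted MPC algorithms.

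## 3 Related Work

Feige, Lovász, and Tetali [7] introduced Min-Sum Set Cover. Golovin, Gupta, Kumar, and Tangwongsan [12] analyzed greedy for $\ell_p$ norms. Bansal, Batra, Farhadi, and Tetali [2] showed that the greedy ratio $(p+1)^{1+1/p}$ is NP-hard to improve for every fixed $p\ge1$. Lemma 4.5 below is a version of this known greedy analysis.

The closest earlier algorithm is the parallel $(4+\varepsilon)$-approximation of Blelloch, Peng, and Tangwongsan [3], which processes logarithmically many thresholds in sequence. The MPC algorithms for SetCover in [15] and in Dhulipala, Dinitz, Łącki, and Mitrović [6] also sweep through all thresholds. The latter take $O(\log s)$ rounds with near-linear memory. We know of no earlier constant approximation for Min-Sum Set Cover using $\log^{1-\Omega(1)}N$ rounds or passes with near-linear memory.

Our stage uses the element sampling of [14, 15], and Lemma 4.1 is a variant of sampling lemmas in [6, 14]. Its simulations adapt those of [10, 15]. Concatenating solutions at geometric scales and averaging over an offset is familiar from the minimum latency problem [4, 11]. The new ingredient is that each scale can be reached independently in few stages.

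For SetCover itself, the results of Assadi and Sundaresan [1] imply that polylogarithmic approximation in near-linear space needs $\Omega(\log N/\log\log N)$ passes. Theorem 7.4 therefore gives a nearly exponential separation between the two objectives.

Our hard instances encode pointers as holes in sets of small overlap, as in [1] and in Chakrabarti and Wirth [5]. We arrange many pointers on a tree whose degrees are tuned to the norm. The information argument follows the usual pattern for pointer chasing [17]; see [8] for branching pointers.

## 4 An Ordering Algorithm with Few Stages

Fix a constant accuracy parameter $\eta\in(0,1]$. Constants in bounds on rounds, iterations, and memory may depend on $\eta$ and $\delta$.

### 4.1 A Single Stage

A stage has a threshold $\theta$, a ratio $\Lambda=e^\lambda$, and a waste parameter $\xi$. Its input is a $\Lambda\theta$-light set $U$. We use two kinds of stages.

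- A **fine** stage has $\lambda=1$ and $\xi=\eta^3$.
- A **coarse** stage has $1\le\lambda\le1+(\ln s)/8$ and $\xi=\Lambda$.

For a large constant $c_0$, put
$$\rho=1+\frac{\xi}{4},\qquad \pi_k=\min\Big\{1,\frac{(\rho-1)\rho^{k-1}}{t}\Big\},\qquad \nu=\min\Big\{1,\frac{c_0\ln N}{\eta^2\theta}\Big\}.$$
Both kinds of stages satisfy $\rho\le\Lambda$ and $\ln\rho=\Omega(\lambda)$. Thus $\pi_k$ reaches 1 after $O((\log N)/\lambda)$ iterations.

**Algorithm 1: One copy of a stage**

Set $U_1=U$. For $k=1,2,\ldots$, up to and including the first $k$ with $\pi_k=1$:

1. Sample $R_k\subseteq U$, including each element independently with probability $\nu$.
2. A set $S$ passes test $k$ if $|S\cap U_k\cap R_k|\ge e^{-\eta/2}\nu\theta$. It is *live* if it has passed tests $1,\ldots,k$.
3. *Mark* each set independently with probability $\pi_k$.
4. The live sets marked in this iteration *join*: append them to the output in order of ID. Remove their elements from $U_k$ to obtain $U_{k+1}$.

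For $x\in U_k$, let $\mu_k(x)$ be $\pi_k$ times the number of live sets containing $x$ in iteration $k$. Let $Z_k(x)$ be the number of these sets that join. Both quantities are zero if $x\notin U_k$. The *overlap* of the copy is
$$Y=\sum_{x\in U}\sum_k(Z_k(x)-1)^+.$$
A stage runs $\Theta(\log N)$ independent copies in parallel and keeps one of minimum overlap.

**Lemma 4.1.** *Each copy satisfies $\mathbb E[Y]\le\xi|U|/2$. Moreover, whp $\mu_k(x)=O(\rho\log N)$ and $|S\cap R_k|=O(\Lambda\log N)$ for all $x$, $S$, and $k$.*

*Proof.* Fix $x$ and omit it from the notation. We have $\mu_1\le\rho-1$ and $\mu_{k+1}\le\rho\mu_k$. Summing the increments gives
$$\mu_k\le(\rho-1)\Big(1+\sum_{k'<k}\mu_{k'}\Big).\tag{1}$$
Let $P_k$ be the probability that $Z_k\ge1$, conditioned on everything before the marks of iteration $k$. Then $1-P_k\le e^{-\mu_k}\le1/(1+\mu_k)$. This rearranges to each of
$$\mu_k-P_k\le\mu_kP_k,\qquad \mu_k(1-P_k)\le P_k.$$
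The conditional expectation of $(Z_k-1)^+$ is $\mu_k-P_k$. At most one $k$ has $Z_k\ge1$, so (1) yields
$$
\begin{aligned}
\mathbb E\sum_k(Z_k-1)^+&\le\mathbb E\sum_k\mu_k\mathbf 1[Z_k\ge1]
\le(\rho-1)\Big(1+\mathbb E\sum_k\mu_k\mathbf 1[Z_k=0]\Big)\\
&\le(\rho-1)\Big(1+\mathbb E\sum_kP_k\Big)\le2(\rho-1)=\xi/2.
\end{aligned}
$$
Summing over $x$ proves the first claim.

If $\mu_{k+1}>c\rho\ln N$, then $\mu_k>c\ln N$ and $Z_k=0$. This has probability at most $N^{-c}$. Finally, $\mathbb E|S\cap R_k|\le\nu\Lambda\theta=O(\Lambda\log N)$. Chernoff and union bounds finish the proof. □

The next lemma states all that the approximation analysis needs from a stage.

**Lemma 4.2.** *Whp, a stage has the following properties.*

*(a) The elements of $U$ that it leaves uncovered form a $\theta$-light set.*

*(b) Any prefix of its output that covers $w$ elements of $U$ has length at most $e^\eta(w+\xi|U|)/\theta$.*

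*Proof.* The sample $R_k$ is independent of $U_k$. By Chernoff bounds, whp in all copies and iterations, a set passes test $k$ if $|S\cap U_k|>\theta$ and fails it if $|S\cap U_k|<e^{-\eta}\theta$. When $\nu=1$ this holds deterministically.

A set with more than $\theta$ uncovered elements at the end would have passed all tests and joined in the last iteration. This proves (a).

By Lemma 4.1 and Markov's inequality, each copy has $Y\le\xi|U|$ with probability at least $1/2$. Hence the retained copy does so whp. Every joining set contains at least $e^{-\eta}\theta$ elements that were uncovered at the start of its iteration. Over the prefix, these counts sum to at most $w+Y$. This proves (b). □

### 4.2 Independent Runs

Let $B$ be an integer with $L:=\eta B\ge q$. Define $\theta_i=se^{-\eta i}$ for all $i\in\mathbb Z$. The lengths of the jumps are given by
$$\ell_0=0,\qquad \ell_{j+1}=\ell_j+\lambda_j,\qquad \lambda_j=1+\frac{\ell_j}{4q}=\Big(1+\frac1{4q}\Big)^j.$$
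Let $J$ be the least index with $\ell_J\ge\ln s$. Then
$$J=O(q\log\log N),\qquad \sum_j\lambda_j^{-1}\le\sum_j\lambda_j^{-1/2}=O(q).\tag{2}$$

**Algorithm 2: Computing the ordering**

1. In parallel, for every integer $a>-B$ with $\theta_a\ge1$, execute *run $a$*. It starts with its own set $U=X$, and removes the covered elements after each stage.
   - For $j=J-1,\ldots,0$, perform a coarse stage with threshold $\theta_ae^{\ell_j}$ and $\lambda=\lambda_j$.
   - For $i=a,\ldots,a+B-1$, perform a fine stage with threshold $\theta_{i+1}$.
2. For each residue class modulo $B$, concatenate the outputs of the runs in that class, in increasing order of $a$.
3. Return the cheapest of these $B$ sequences.

Assume from now on that Lemma 4.2 holds for every stage. Since $X$ is $\theta_ae^{\ell_J}$-light, induction shows that each stage receives a valid input. The first run of each class has $\theta_a\ge s$. The last run has $\theta_{a+B}<1$ and therefore covers $X$.

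Norms of functions below are taken on $(0,\infty)$. We repeatedly use Minkowski's inequality with the identity $\|f(v\,\cdot)\|_q=v^{-1/q}\|f\|_q$, and its analogue for $p$.

Fix an optimal ordering, and let $g_j$ be the number of elements it first covers at time $j$. Define
$$\Phi(\theta)=\sum_j\min\{g_j,\theta\},\qquad K(\theta)=|\{j:g_j>\theta\}|,\qquad \kappa(\theta)=\frac{\Phi(\theta)}{\theta}.$$
Then $\Phi(\theta)=\int_0^\theta K$, and $\kappa$ is nonincreasing. Let $\vartheta$ be the inverse of the increasing bijection $\Phi:(0,\max_jg_j]\to(0,n]$.

**Lemma 4.3.** *Every $\theta$-light set has at most $\Phi(\theta)$ elements. Also, $\|K\|_q^q\le q\,\mathrm{OPT}^p$ and $\|\kappa\|_q\le2\|K\|_q$.*

*Proof.* A $\theta$-light set contains at most $\min\{g_j,\theta\}$ of the elements first covered at time $j$. Next,
$$\mathrm{OPT}^p=\int_0^\infty\sum_{j:g_j>\theta}j^p\,d\theta\ge\int_0^\infty\frac{K(\theta)^q}{q}\,d\theta.$$
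The last claim is Hardy's inequality: $\kappa(\theta)=\int_0^1K(v\theta)\,dv$, and $\int_0^1v^{-1/q}dv=q/p\le2$. □

For an ordering, let $T(y)$ be the length of its shortest prefix that leaves at most $y$ elements uncovered. Its cost is exactly $\|T\|_p$. Write $T^*$ for this function for the optimal ordering.

For a residue class $\mathcal A\subseteq\mathbb Z$ modulo $B$, define
$$G(y)=1+\int_y^n\frac{dz}{\vartheta(z)},\qquad H(\tau)=\kappa(\tau)+2\sum_{j<J}e^{2\lambda_j}\kappa(\tau e^{\ell_{j+1}}),$$
$$E(\theta)=\sum_{a\in\mathcal A:\ \theta_a>\theta}H(\theta_a)+\eta^3\sum_{i\in\mathbb Z:\ \theta_i>\theta}\kappa(\theta_i).$$
Here $G$ accounts for the progress of sequential greedy, and $E$ accounts for restarts and overlap. We set $G(y)$ and $E(\vartheta(y))$ to zero for $y\ge n$.

**Lemma 4.4.** *The ordering of class $\mathcal A$ satisfies $T(y)\le e^{2\eta}\big(G(y)+E(\vartheta(y))\big)$ for $0<y<n$.*

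*Proof.* Let $P$ be the prefix of length $T(y)-1$. It leaves more than $y$ elements uncovered.

Suppose $P$ reaches run $a$. Either this is the first run, or $P$ contains the whole preceding run, whose uncovered set is $\theta_a$-light. In both cases $\Phi(\theta_a)>y$, so $\theta_a>\vartheta(y)$. By Lemmas 4.2 and 4.3, coarse stage $j$ of run $a$ outputs at most
$$e^\eta(1+e^{\lambda_j})\frac{\Phi(\theta_ae^{\ell_{j+1}})}{\theta_ae^{\ell_j}}\le2e^\eta e^{2\lambda_j}\kappa(\theta_ae^{\ell_{j+1}})$$
sets. The sum in the definition of $H(\theta_a)$ pays for these.

Suppose $P$ reaches the fine stage with threshold $\theta_{i+1}$. The input of that stage is $\theta_i$-light, so $\theta_i>\vartheta(y)$. Say that the part of $P$ in this stage reduces the run's own uncovered count from $u$ to $u'$. Then $y<u'\le u\le\Phi(\theta_i)$, and this part has length at most
$$e^{2\eta}\Big(\int_{u'}^{u}\frac{dz}{\theta_i}+\eta^3\kappa(\theta_i)\Big).$$
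Each index $i$ occurs in at most one run of the class. Hence the second sum in $E$ pays for the terms $\eta^3\kappa(\theta_i)$.

It remains to sum the integrals. Within run $a$, the intervals $(u',u]$ are disjoint subsets of $(y,\Phi(\theta_a)]$. We split their points $z$ into two cases.

**Case (1): $z>\Phi(\theta_{a+B})$.** Since $z\le\Phi(\theta_i)$, we have $1/\theta_i\le1/\vartheta(z)$. The ranges $(\Phi(\theta_{a+B}),\Phi(\theta_a)]$ of different runs are disjoint. Over all runs, these points therefore contribute at most $G(y)-1$.

**Case (2): $z\le\Phi(\theta_{a+B})$.** Such points exist only if $\theta_{a+B}>\vartheta(y)$. They contribute at most $\Phi(\theta_{a+B})/\theta_{a+B}$, which is the first term of $H(\theta_{a+B})$.

Adding one for the set that follows $P$ gives the claim. □

We now bound the two terms separately.

**Lemma 4.5.** $\|G\|_p\le q^{1+1/p}\,\mathrm{OPT}$.

*Proof.* For $j=T^*(z/q)$ we have $\Phi(\theta)\le j\theta+z/q$. Substituting $\theta=\vartheta(z)$ gives
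$$\frac1{\vartheta(z)}\le\frac qp\cdot\frac{T^*(z/q)}{z}.$$
Also, $T^*\ge1$ on $(0,n)$ and $\ln q\ge p/q$, so $1\le\frac qp\int_{n/q}^nT^*(z)\frac{dz}{z}$. Together these give
$$G(y)\le\frac qp\int_{y/q}^nT^*(z)\frac{dz}z=\frac qp\int_{1/q}^\infty T^*(vy)\frac{dv}v.$$
Hence $\|G\|_p\le\frac qp\,\mathrm{OPT}\int_{1/q}^\infty v^{-1-1/p}dv=q^{1+1/p}\,\mathrm{OPT}$. □

**Lemma 4.6.** *For some residue class, $\|E\circ\vartheta\|_p\le Cq(L^{-1/q}+\eta)\,\mathrm{OPT}$, where $C$ is an absolute constant.*

*Proof.* All constants in this proof are absolute. Since $\ell_j\ge j$, we have $2\lambda_j-\ell_{j+1}/q\le2-\ell_j/(2q)\le2-j/(2q)$. Therefore
$$\|H\|_q\le\Big(1+2\sum_{j\ge0}e^{2-j/(2q)}\Big)\|\kappa\|_q=O(q)\|\kappa\|_q.\tag{3}$$

For a nonincreasing $h\ge0$, integrating $h^q$ over the intervals $[\theta_{i+1},\theta_i]$ shows that
$$\sum_i\theta_ih(\theta_i)^q\le\frac{\|h\|_q^q}{1-e^{-\eta}}\le\frac2\eta\|h\|_q^q.\tag{4}$$
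By averaging, some class $\mathcal A$ satisfies $\sum_{a\in\mathcal A}\theta_aH(\theta_a)^q\le(2/L)\|H\|_q^q$. Fix this class.

Next consider any grid $\tau_w=\tau_0e^{-\gamma w}$, $w\in\mathbb Z$, with $\gamma>0$. Let $F(\theta)=\sum_{w:\tau_w>\theta}h(\tau_w)$. On $[\tau_{w+1},\tau_w)$ this function equals $\sum_{d\ge0}h(\tau_{w-d})$. Thus
$$\|F\|_q\le\Big(\sum_w\Big(\sum_{d\ge0}e^{-\gamma d/q}\,\tau_{w-d}^{1/q}\,h(\tau_{w-d})\Big)^q\Big)^{1/q}\le\Big(1+\frac q\gamma\Big)\Big(\sum_w\tau_wh(\tau_w)^q\Big)^{1/q}.$$
Apply this to the two sums in $E$, with $\gamma=L$ and $\gamma=\eta$ respectively. Using (3), (4), and $L\ge q$, we obtain
$$\|E\|_q\le2\Big(\frac2L\Big)^{1/q}\|H\|_q+\eta^3\Big(1+\frac q\eta\Big)\Big(\frac2\eta\Big)^{1/q}\|\kappa\|_q=O(q)(L^{-1/q}+\eta)\|K\|_q.$$

Finally, substitute $y=\Phi(\theta)$ and apply Hölder's inequality:
$$\|E\circ\vartheta\|_p^p=\int_0^\infty E(\theta)^pK(\theta)\,d\theta\le\|E\|_q^p\,\|K\|_q.$$
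The claim follows because $\|K\|_q^{q/p}\le q^{1/p}\,\mathrm{OPT}\le2\,\mathrm{OPT}$. □

**Theorem 4.7.** *Let $1\le p\le\log N$. With $\eta=1$ and $B=\lceil q\rceil$, Algorithm 2 is an $O(p)$-approximation whp. For fixed $p$ and $\varepsilon>0$, there are constants $\eta$ and $B$ for which it is a $((p+1)^{1+1/p}+\varepsilon)$-approximation whp.*

*Proof.* There are polylogarithmically many stages in total, so whp all satisfy Lemma 4.2. By Lemmas 4.4–4.6, the ratio is then at most
$$e^{2\eta}\big(q^{1+1/p}+Cq(L^{-1/q}+\eta)\big).$$
This is $O(p)$ for the first choice of parameters. For the second claim, take $\eta$ sufficiently small and then $B$ sufficiently large. □

## 5 Low-Memory MPC Algorithm

We first record what is common to both memory regimes. Every run and every copy of a stage gets its own machines, which multiplies the total memory by $\operatorname{polylog}N$. One iteration of Algorithm 1 takes $O(1)$ rounds.

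Suppose we know which sets join in each iteration of a block of iterations. Then $O(1)$ rounds suffice to *catch up*: every element finds the iteration in which it was first covered, and every set evaluates its tests. Overlaps, concatenations, and cover times are also computed by sorting and aggregation. It suffices to compare costs up to a factor $1+1/N$. It therefore remains to find the joining sets quickly.

**Lemma 5.1.** *In the low-memory MPC model, one copy of a stage can be simulated whp in $O(\sqrt{(\log N)/\lambda}\,\log\log N)$ rounds, using $I\operatorname{polylog}N+O(N^{1+\delta/2})$ total memory.*

*Proof.* Put $b=\lfloor\frac14\sqrt{\delta\ln N/\lambda}\rfloor$. If $b=0$, the stage has $O(1)$ iterations and we execute them directly. Otherwise, divide the iterations into $O(\sqrt{(\log N)/\lambda})$ batches of length at most $b$.

Consider a batch starting at iteration $k$, and draw its samples and marks in advance. Its *active graph* is the incidence graph induced by the following nodes:

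- the sets that are live in iteration $k$ and marked during the batch;
- the elements of $U_k$ that are sampled during the batch.

Label each node with its marks or sample memberships.

By Lemma 4.1, set nodes have degree $O(b\Lambda\log N)$. The marks of the batch are independent of which sets are live in iteration $k$. So an element $x$ has conditional expected degree at most $b\rho^{b-1}\mu_k(x)=O(b\Lambda^b\log N)$. By Chernoff bounds, whp the maximum degree is $O(\Lambda^b\log^2N)$. A ball of radius $2b$ therefore has size at most
$$\exp\big(3b^2\lambda+O(b\log\log N)\big)=O(N^{\delta/4}).$$

Only active sets can join during the batch, and their tests involve only active elements. Whether an active set joins in the $h$-th iteration of the batch depends on its own labels, its neighbors' labels, and the earlier decisions of sets within distance two. By induction, it is determined by the labeled ball of radius $2h-1$.

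We collect the balls of radius $2b$ by graph exponentiation. In each step, every node sends its current ball to all nodes in that ball. This doubles the known radius, which we truncate at $2b$. A node sends and receives $O(N^{\delta/2})$ words per step, and $O(\log\log N)$ steps suffice. Each active set then computes its decision locally, and we catch up. □

**Theorem 5.2.** *For $1\le p\le\log N$, the guarantees of Theorem 4.7 can be achieved whp in $O(p\sqrt{\log N}\log\log N)$ rounds of low-memory MPC, with $I\operatorname{polylog}N+O(N^{1+\delta})$ total memory. For the sharp ratio, the hidden constants depend on $p$ and $\varepsilon$.*

*Proof.* By Lemma 5.1, a run takes $O\big((B+\sum_j\lambda_j^{-1/2})\sqrt{\log N}\log\log N\big)$ rounds. Now apply (2). □

## 6 Linear-Memory MPC Algorithm

With linear memory, one machine can simulate all but the last few iterations of a stage.

**Lemma 6.1.** *In the linear-memory MPC model, one copy of a stage can be simulated whp in $O(1+(\log\log N)/\lambda)$ rounds, using $I\operatorname{polylog}N$ total memory.*

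*Proof.* Call iteration $k$ *early* if $\pi_k\le1/(\Lambda\log^3N)$. The early probabilities form a geometric sequence with sum $O(1/(\Lambda\log^3N))$. Hence whp only $O(N/(\Lambda\log^3N)+\log N)$ sets are marked in early iterations.

Each such set sends a leader its marks and its intersections with all early samples $R_k$. By Lemma 4.1, this takes $O(\Lambda\log^2N)$ words per set. Since $\Lambda\le eN^{1/8}$, the leader receives $O(N/\log N+\Lambda\log^3N)=o(N)$ words.

Only these sets can join early. The leader knows which sampled elements each of them covers, so it can simulate the early iterations exactly. We then catch up and execute the remaining iterations one by one. Their number is
$$O\Big(1+\frac{\ln(\Lambda\log^3N)}{\ln\rho}\Big)=O\Big(1+\frac{\log\log N}{\lambda}\Big).\qquad\square$$

**Theorem 6.2.** *For $1\le p\le\log N$, the guarantees of Theorem 4.7 can be achieved whp in $O(p\log\log N)$ rounds of linear-memory MPC, with $I\operatorname{polylog}N$ total memory. For the sharp ratio, the hidden constants depend on $p$ and $\varepsilon$.*

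*Proof.* By Lemma 6.1, a run takes $O\big(J+(B+\sum_j\lambda_j^{-1})\log\log N\big)$ rounds. Now apply (2). □

## 7 A Matching Bound for Streaming and Summary Algorithms

A *streaming algorithm* reads the named input sets one at a time, in an adversarial order that is the same in every pass. After its last pass, it outputs an ordering from its memory.

A *summary algorithm* works in rounds. In each round, every set computes a $W$-bit string from its name, its contents, shared random bits, and the earlier summaries. An associative and commutative operation merges these strings into the next $W$-bit summary. The output is determined by the summaries and the random bits. One pass can compute one summary, so $R$ rounds can be simulated in $R$ passes and $O(RW)$ bits.

The algorithm of Theorem 6.2 is a summary algorithm with $W=N\operatorname{polylog}N$ and $O(p\log\log N)$ rounds. For each copy, a summary records either the leader's input, or the joining sets together with each element's first covering iteration and its multiplicity in that iteration. Every set can evaluate its own tests from these summaries. The values $s$ and $t$ and the final cover times are computed in the same way.

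We now construct the hard instances. Apart from $X$, $n$, $N$, and $p$, the notation in the construction is local.

**Parameters.** Fix a constant $c\ge1$. Let $N$ be large and $1\le p\le\log^{1/3}N$. Put
$$\beta=\lceil\log^{c+5}N\rceil,\qquad r=\Big\lfloor\log_{1+1/p}\frac{\ln N}{10p^2\ln(2\beta)}\Big\rfloor.$$
Then $r=\Theta(p\log\log N)$, and in particular $r\le\log N$. For $j=r,\ldots,1$, define
$$b_j=\big\lceil\beta(b_{j+1}\cdots b_r)^{1/p}\big\rceil,\qquad d_j=\lceil b_j^p\rceil.$$
Let $k_j=b_1\cdots b_j$, with $k_0=1$, and let $D=d_1\cdots d_r$. Since $(1+1/\beta)^r\le2$, we have
$$b_j\ge\beta,\qquad d_jk_j\ge\beta k_r,\qquad k_r^p\le D\le2k_r^p.\tag{5}$$
The recurrence $\ln(k_r/k_{j-1})\le(1+1/p)\ln(k_r/k_j)+\ln(2\beta)$ gives $\ln k_r\le p(1+1/p)^r\ln(2\beta)$. Hence $D\le2N^{1/10}$.

Let $M$ be the largest multiple of $k_r$ not exceeding $N/(2r)$, so that $M\ge N/(4r)$. Put $M_0=1$ and $M_j=M/k_j$ for $j\ge1$.

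For each $j\ge1$, fix functions $\phi_{j,a}:[D^2]\to[d_j]$, for $a\in[M_j]$, any two of which agree on at most a $2/d_j$ fraction of their domain. Such functions exist, because a random pair violates this condition with probability at most $e^{-D^2/(3d_j)}\le e^{-\beta/3}<N^{-2}$.

**The instance.** Take a tree of depth $r$ in which every node of depth $j-1$ has $b_j$ children. The elements are the tuples $(w,z,y_1,\ldots,y_r)$, where $w$ is a leaf, $z\in[D^2]$, and $y_j\in[d_j]$. Thus $n\le D^4=o(N)$.

For a node $v$ of depth $j\ge1$ and a *name* $a\in[M_j]$, let
$$A_{v,a}=\{(w,z,y_1,\ldots,y_r): w\text{ is in the subtree of }v,\ y_j=\phi_{j,a}(z)\}.$$
Let $A_{\mathrm{root},1}=X$. Every node $u$ of depth $j\ge1$ receives an independent, uniformly random function $f_u:[M_{j-1}]\to[M_j]$. The input sets are
$$S_{v,a}=A_{v,a}\setminus\bigcup_{u\text{ child of }v}A_{u,f_u(a)},$$
padded with empty sets so that $n+m=N$.

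Define the *true names* by $a_{\mathrm{root}}=1$ and $a_u=f_u(a_v)$, where $v$ is the parent of $u$. The sets $S_{v,a_v}$ are the *true sets*.

**Lemma 7.1.** *The instance is feasible. If the first $h=\lfloor\beta k_r/8\rfloor$ sets of an ordering include at most $k_r/4$ true leaf sets, then its cost exceeds $\log^cN\cdot\mathrm{OPT}$.*

*Proof.* Let $X_j$ consist of the elements that lie in $A_{v,a_v}$ for every node $v$ of depth at most $j$ on the path to their leaf. Put $X_{r+1}=\emptyset$. For $j\le r$ we have $|X_j|=n/(d_1\cdots d_j)\le n/k_j^p$.

The true sets of depth $j$ cover $X_j\setminus X_{j+1}$. Listing all true sets by depth covers these elements by time $k_0+\cdots+k_j\le2k_j$. Hence the instance is feasible and $\mathrm{OPT}^p\le2^p(r+1)n$.

The set $X_r$ has exactly one element for each pair $(w,z)$. True sets of internal nodes miss $X_r$, and each true leaf set contains a $1/k_r$ fraction of it. By (5), any other set of depth $j$ contains a fraction at most $2/(d_jk_j)\le2/(\beta k_r)$.

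The first $h$ sets therefore cover at most half of $X_r$. The $p$-th power of the cost is at least
$$\frac n{2D}\Big(\frac{\beta k_r}8\Big)^p\ge\frac n4\Big(\frac\beta8\Big)^p.$$
So the ratio is at least $\beta/(64(r+1))>\log^cN$. □

**Lemma 7.2.** *Present the empty sets first and the other sets in decreasing order of depth. For a deterministic algorithm with $r-1$ passes and $W\le N\log^cN$ bits, the expected number of true leaf sets among its first $h$ output sets is $o(k_r)$.*

*Proof.* For $0\le j<r$, give player $j$ the collection $F_j$ of functions $f_u$ with $u$ of depth $j+1$. It determines the sets of depth $j$. The leaf sets are fixed. In each pass, players $r-1,\ldots,0$ process their sets in turn and write the algorithm's memory on a blackboard. After pass $i$, we also reveal the true names of depth $i$. Let $\Pi_i$ be the whole board at that point.

Every item on the board is a function of the earlier items and a single $F_j$. For the true names of depth $i$, this input is $F_{i-1}$. Consequently, the $F_j$ remain independent given any prefix of the board. Moreover, a new item changes only the conditional law of its own $F_j$.

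Let $\sigma_i$ be the total variation distance from uniform of $a_u$ given $\Pi_i$, averaged over $\Pi_i$ and over nodes $u$ of depth $i+1$. Then $\sigma_0=0$. We claim that, for $1\le i<r$,
$$\sigma_i\le\sigma_{i-1}+\sqrt{rW/(M\beta)}.\tag{6}$$

Let $\Gamma$ be the board just after player $i$ speaks in pass $i$, and let $v$ be the parent of $u$. The name $a_v$ is determined by $\Pi_{i-1}$ and $F_{i-1}$. So it has the same law given $\Gamma$ as given $\Pi_{i-1}$. Also, $F_i$ has the same law given $\Pi_i$ as given $\Gamma$.

Write $\Delta(u,a,\Gamma)\in[0,1]$ for the distance from uniform of $f_u(a)$ given $\Gamma$. The two observations imply
$$\sigma_i=\mathbb E\,\Delta(u,a_v,\Gamma)\le\sigma_{i-1}+\mathbb E\,\Delta(u,a,\Gamma),$$
where $a$ is an independent uniform name in $[M_i]$.

The other players' inputs are independent of $F_i$. Given those inputs, $\Gamma$ is determined by the $i$ messages of player $i$. Hence the mutual information between $F_i$ and $\Gamma$ is at most $rW$ bits.

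The collection $F_i$ has $k_{i+1}M_i\ge M\beta$ independent uniform entries. By superadditivity of information, $\Gamma$ carries at most $rW/(M\beta)$ bits about an average entry. Pinsker's and Jensen's inequalities now give (6).

It follows that $\sigma_{r-1}\le2r^2\log^{-5/2}N=o(1)$. The output is determined by $\Pi_{r-1}$. The expected number of true leaf sets in its first $h$ positions is therefore at most $h/M_r+k_r\sigma_{r-1}$. This is $o(k_r)$, because $M_r\ge N^{4/5}$. □

**Theorem 7.3.** *Fix $c\ge1$, let $N$ be sufficiently large, and let $1\le p\le\log^{1/3}N$. A streaming algorithm with $N\log^cN$ bits that outputs a $\log^cN$-approximate ordering with probability at least $2/3$ needs at least $r=\Omega(p\log\log N)$ passes. A summary algorithm with the same guarantee and $W=N\operatorname{polylog}N$ needs $\Omega(p\log\log N)$ rounds.*

*Proof.* Suppose there are fewer than $r$ passes, and fix the random bits. By Lemmas 7.1 and 7.2 and Markov's inequality, the algorithm succeeds on the random instance with probability $o(1)$. Averaging over the random bits gives a contradiction.

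A summary algorithm with at most $\log N$ rounds yields a streaming algorithm with $N\operatorname{polylog}N$ bits. The second claim thus follows from the first, with a larger $c$. □

For fixed $p$, even the leading constant in the pass bound is correct.

**Theorem 7.4.** *Fix $p\ge1$ and $\varepsilon>0$. With $N\operatorname{polylog}N$ space, $(1+o(1))\log_{1+1/p}\log N$ passes are necessary and sufficient to output a $((p+1)^{1+1/p}+\varepsilon)$-approximate ordering. The upper bound is deterministic and uses $O(n\log n)$ words.*

*Proof.* Necessity follows from the value of $r$ in Theorem 7.3.

For sufficiency, run Algorithm 2 with $n$ in place of $s$. Implement a stage by one pass that takes every arriving set with more than $\theta$ currently uncovered elements. This satisfies Lemma 4.2 with $\xi=0$, for any input $U$.

We may now use the longer jumps $\ell_j=j+p((1+1/p)^j-1)$. In Lemma 4.4, the function $H$ can be replaced by
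$$H(\tau)=\kappa(\tau)+\sum_{j<J}e^{\ell_{j+1}-\ell_j}\kappa(\tau e^{\ell_{j+1}}).$$
Since $p\ell_{j+1}/q-\ell_j=(2p-j)/q$, we still have $\|H\|_q=O(q)\|\kappa\|_q$. The rest of the analysis is unchanged.

Now $J\le\log_{1+1/p}\log N+O(1)$ and $B=O(1)$. The $O(\log n)$ runs share their passes and store $O(n)$ words each. One more pass evaluates the $B$ candidate orderings. □

## 8 Conclusion and Future Work

The number of sequential greedy stages that an ordering needs depends on the norm by which it is judged. Every fixed norm needs only doubly logarithmically many, with an arbitrarily small loss over the greedy ratio. For Min-Sum Set Cover, this removes a logarithmic factor from both round bounds of [15].

Several questions remain. Does the method extend to sets with costs, as in pipelined set cover [16]? Can Theorem 5.2 be achieved with near-linear total memory? Finally, can a linear-memory MPC algorithm that is not a summary algorithm approximate Min-Sum Set Cover within a constant in $o(\log\log N)$ rounds?
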